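# Information flow in systems with jumps, and a converse to the property of causality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liang obtained the information flow within a Wiener-driven system in closed form, and showed that it vanishes when the law of the target does not involve the source. We extend the formula to systems with jumps and prove a converse to the vanishing property. The systems have smooth coefficients, a Lipschitz drift, and noise amplitudes and jump rates that are bounded in the state. The jumps may be state dependent, infinitely frequent and heavy tailed. For smooth positive densities obeying explicit tail conditions, we prove that the two entropy rates defining the flow exist for the exact dynamics. The flow vanishes for all such densities if and only if the drift, diffusion and jump measure of the target are free of the source. Moreover, if such a density has tails no lighter than Gaussian, adding two narrow Gaussian bumps of small weight $\epsilon$ at almost any two places gives every causal link a flow of size at least a constant times $\epsilon^2$. The exponent 2 is optimal. For linear systems whose noise and ensemble are symmetric $\alpha$-stable, $1<\alpha\le2$, covariance is replaced by covariation. We also exhibit a linear steady state with zero correlation and nonzero flow.

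## I. INTRODUCTION

Information flow, in the sense of Liang and Kleeman [1], is the part of the entropy change of one component of a dynamical system that is due to another. Let $H_1$ be the marginal entropy of the target, and $H_{1\setminus2}$ its counterpart with the source frozen. The rate of flow is

$$T_{2\to1}=\frac{dH_1}{dt}-\frac{dH_{1\setminus2}}{dt}.\tag{1}$$

After a treatment of two-dimensional stochastic systems [2], Liang [3] evaluated (1) for $ds=F\,dt+B\,dW$ in any dimension:

$$T_{2\to1}=-\int\rho_{2|1}\,\partial_1(F_1\rho_{\setminus2})\,ds+\frac12\int\rho_{2|1}\,\partial_1^2(G_{11}\rho_{\setminus2})\,ds.\tag{2}$$

Here $G=BB^T$, $\rho_{2|1}$ is the density of the source given the target, and $\rho_{\setminus2}$ is the density of all variables but the source. He deduced the *property of causality*: $T_{2\to1}=0$ if neither $F_1$ nor $G_{11}$ depends on the source. For linear Gaussian systems he found $T_{j\to i}=a_{ij}\sigma_{ij}/\sigma_{ii}$, so that a nonzero flow requires correlation.

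The theory has since been extended to subsystems [4] and recast through conditional expectations [5]. Closest to this study are two recent papers. Huang, Liang and Navarra [6] write (2) in terms of the frozen generator, and Huang and Liang [7] carry that form to Hilbert spaces. The systems treated in both are deterministic or Wiener driven. Both assume that the entropies can be differentiated under the integral sign (see Assumption 4 of [7]). For jump processes, rates of entropy and mutual information have been computed [8, 9], but these involve no freezing and are different quantities.

Two questions arise. The first is what (1) equals when the noise has jumps, and under which conditions on the coefficients and the ensemble it exists. The second concerns inference. A zero flow is commonly read as absence of causation [10], whereas the property of causality is the opposite implication. At a single ensemble that reading can fail, since (2) vanishes whenever source and target are momentarily independent.

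We answer both questions for the smooth systems and positive densities specified in Section II. Section III derives the flow (Theorem III.1) and shows, in two broad cases, that the hypotheses persist in time (Theorem III.2). The formula has the generator form of [6, 7]. What we add is the jumps, and a proof that the derivatives exist. Theorem III.3 then turns the property of causality into an equivalence, with a sharp quantitative form. We know of no earlier version of this, even for deterministic systems. Linear systems are treated in Section IV, and Section V is a summary.

## II. THE SETTING AND THE OBSTACLE

### A. Systems and ensembles

Write the state as $s=(x,y,z)\in\mathbb R^n$ and the process as $S_t=(X_t,Y_t,Z_t)$. The target $x$ has label 1, the source $y$ has label 2, and the rest $z$, which may be absent, has label 3. Each may be a vector. Put $w=(x,z)$ and $\langle s\rangle=(1+|s|^2)^{1/2}$.

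The generator is $L_t=L_t^\circ+K_t$, where, with the time argument suppressed,

$$\begin{aligned}L^\circ\varphi&=F\cdot\nabla\varphi+\tfrac12G:\nabla^2\varphi+\int\big[\varphi(s+c(s,u))-\varphi(s)-c(s,u)\cdot\nabla\varphi(s)\big]\,m(du),\\ K\varphi&=\int\big[\varphi(s+v)-\varphi(s)\big]\,k(s,v)\,\mu(dv).\end{aligned}\tag{3}$$

Small jumps thus have a state-dependent amplitude $c$, and large jumps a state-dependent rate $k$. Fix $\theta\in\{0,1\}$ and $\gamma>\theta$. We assume the following, with bounds uniform in time.

- **(S1)** $F,B,c,k$ are measurable and smooth in $s$. They and their $s$-derivatives are continuous in $(t,s)$. We have $|F|\le C\langle s\rangle^\theta$, $|B|\le C$ and $0\le k\le1$. Each $s$-derivative of $F,B,k$ of positive order is bounded.
- **(S2)** $m$ is a measure on the unit ball of some $\mathbb R^d$ with $\int|u|^2m(du)<\infty$. Also $|\partial_s^jc|\le C_j|u|$ for every multi-index $j$, and $\sup\|\nabla_sc\|<1$.
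- **(S3)** $\int\langle v\rangle^\gamma\mu(dv)<\infty$.

No ellipticity is required. Every additive Lévy noise with a moment of order $\gamma$ is allowed. If the drift is bounded, this includes stable noise of every index.

Call a probability density $\rho$ *admissible* if there are $\beta>0$ and $\kappa\ge\theta$, with $\beta+\kappa<\gamma$, such that:

- **(E1)** $\rho$ is smooth, and $\int\langle s\rangle^\gamma|\partial^j\rho|\,ds<\infty$ for every $j$.
- **(E2)** $\rho(s)\ge\exp(-C\langle s\rangle^\beta)$.
- **(E3)** $\int\langle y\rangle^\theta\rho_{2|1}(y|x)\,dy\le C\langle x\rangle^\kappa$.

For $\theta=0$, (E3) holds automatically with $\kappa=0$. Nondegenerate Gaussians are admissible when $\gamma>2+\theta$.

Take the present time to be 0, and let $S_0$ have density $\rho$. Let $p_h$ be the density of $X_h$. To freeze the source at $y$, delete its equation and let $w$ evolve from the density $\rho_{\setminus2}$ with $y$ as a parameter. The frozen generator is $L^y\varphi(w)=L\varphi(w,y)$, for functions $\varphi$ of $w$. Let $q_h(x,y)$ be the resulting density of the target at time $h$. Then

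$$H_1(h)=-E\log p_h(X_h),\qquad H_{1\setminus2}(h)=-E\log q_h(X_h,Y_0),\tag{4}$$

and the derivatives in (1) are right derivatives at $h=0$. This is the definition of [3], with exact evolutions in place of the Euler step.

To fix versions, we take a density at a point to be the upper limit of its averages over balls of radius $1/j$. Then $q_h$ is jointly measurable, and any almost-everywhere bound by a continuous function holds everywhere.

### B. Why expanding the logarithm is not enough

The derivation of (2) expands $\log q_h$ to first order in $h$ and then averages. The expansion is not uniform in the tails, and the tails can change the answer.

Take $\dot x=y$, $\dot y=0$, with $X_0,Y_0$ independent standard Cauchy variables. Then $X_h$ is Cauchy with scale $1+h$, so $H_1(h)=H_1(0)+\log(1+h)$. Also $q_h(x,y)=\rho_1(x-hy)$, so $H_{1\setminus2}$ is constant. Hence $T_{2\to1}=1$, although the $x$-integral in (2) is zero for every $y$.

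For $\theta=1$ we ask for a moment of order above one. The example shows that moments of all orders below one do not suffice.

Jumps add a further difficulty. Within time $h$ they carry mass of order $h$ to places where $\rho_1$ may be far smaller than $h$. The main work below is to control these regions.

## III. CONTINUOUS-TIME SYSTEMS WITH JUMPS

### A. Derivation

Assume (S1)–(S3), and let $\rho$ be admissible. Put $\eta=\langle y\rangle^\theta$. Times lie in $[0,1]$, and constants $C$ do not depend on time or on $y$.

We use the following standard facts [11–13]. The stochastic equation with generator $L^\circ$ has a solution $\Xi_{r,t}(s)$ that is smooth in the starting point $s$, with $E\langle\Xi_{r,t}(s)\rangle^p\le C_p\langle s\rangle^p$. Its derivatives of positive order have moments of every order, bounded uniformly in $s$. So does $(\nabla\Xi)^{-1}$, which by (S2) solves a linear equation with bounded coefficients. For $\varphi\in C_b^\infty$, the function $E\varphi(\Xi_{r,t}(s))$ has bounded $s$-derivatives and solves the backward Kolmogorov equation. Since $K$ is bounded on each $C_b^j$, the perturbation series gives the last statement for $L$ too.

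Let $\mathscr P_{r,t}$, $\mathscr P^\circ_{r,t}$ and $\mathscr P^y_{r,t}$ be the operators that push measures forward under $L$, $L^\circ$ and $L^y$. Let $|\mu|$ be the total mass of $\mu$. Generating the large jumps by thinning a Poisson process gives

$$\mathscr P_{r,t}=e^{-|\mu|(t-r)}\sum_{j\ge0}\int_{r<t_1<\dots<t_j<t}\mathscr P^\circ_{t_j,t}\Gamma_{t_j}\cdots\Gamma_{t_1}\mathscr P^\circ_{r,t_1}\,dt_1\cdots dt_j.\tag{5}$$

Here $\Gamma=K^*+|\mu|$. For $f\ge0$ we have $0\le\Gamma f\le f*\bar\mu$, where $\bar\mu=\mu+|\mu|\delta_0$.

We measure densities in the Wiener amalgam norms

$$\|f\|_a=\int\langle s\rangle^af^\#(s)\,ds,\qquad f^\#(s)=\operatorname*{ess\,sup}_{|s'-s|\le1}|f(s')|.$$

Changing the radius gives an equivalent norm. Taking a marginal is a bounded operation, and $\sup|f|\le C\|f\|_0$. By (E1) and the Sobolev embedding on unit balls, all derivatives of $\rho$ and $\rho_{\setminus2}$ have finite $\|\cdot\|_\gamma$.

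Next we compute the adjoint. By (S2), $s\mapsto s+c(s,u)$ is a diffeomorphism. Let $s+\tilde c$ be its inverse and $J>0$ the Jacobian of the inverse. The small-jump integrand in (3) has adjoint $Jf(s+\tilde c)-f+\nabla\cdot(cf)$. Since $\tilde c=-c+O(|u|^2)$ and $J=1-\nabla\cdot c+O(|u|^2)$,

$$L^{\circ*}f=-F\cdot\nabla f+\tfrac12G:\nabla^2f+b_1\cdot\nabla f+b_0f+\int J\big[f(s+\tilde c)-f-\tilde c\cdot\nabla f\big]\,m(du),\tag{6}$$

with $b_0,b_1$ bounded and continuous. Taylor's formula and (S3) give

$$\|L^*f\|_a\le C\sum_{|j|\le2}\|\partial^jf\|_{a+\theta},\qquad0\le a\le\gamma-\theta.\tag{7}$$

The frozen system has the same structure. All its bounds are uniform in $y$, except that its drift is bounded by $C(\langle w\rangle^\theta+\eta)$. Hence

$$|L_r^{y*}\rho_{\setminus2}|\le f_0+\eta f_1,\qquad\|f_0\|_{\gamma-\theta}+\|f_1\|_\gamma<\infty,\tag{8}$$

where $f_0,f_1$ are continuous functions of $w$ alone.

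Finally, pair a smooth family $f_\tau$ with a solution of the backward equation and differentiate in $\tau$. This gives Duhamel's identity

$$\mathscr P_{r,t}f_r=f_t+\int_r^t\mathscr P_{\tau,t}(L_\tau^*-\partial_\tau)f_\tau\,d\tau.\tag{9}$$

It holds when $f_\tau$, $\partial_\tau f_\tau$ and the first two space derivatives have a common majorant of finite $\|\cdot\|_\theta$. This is so in every use below. The identity applies equally to $L^\circ$ and to the frozen generators.

**Lemma III.1.**

*(a) Let $0\le a\le\gamma$, and let $f\ge0$ be continuous with $\|f\|_a<\infty$. There are continuous functions $M_{r,h}f$, independent of $y$, such that*

$$\mathscr P^y_{r,h}f\le e^{Ch\eta}M_{r,h}f,\qquad\|M_{r,h}f\|_a\le C\|f\|_a.$$

*(b) We have $q_h(x,y)\ge\exp(-C\langle(x,y)\rangle^\beta)$. If $h\eta\le1$, then $q_h(x,y)\ge\exp(-C\langle x\rangle^\beta)$.*

*(c) Part (a) holds for $\mathscr P_{r,h}$ with $\eta$ replaced by 1. Also $\mathscr P_{0,h}\rho\ge\exp(-C\langle s\rangle^\beta)$, and so $p_h\ge\exp(-C\langle x\rangle^\beta)$.*

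**Proof.** (a) Let $\omega(w)=\langle w\rangle^{-n-\gamma-2}$. Let $\Phi_{r,t}$ be the deterministic flow of the frozen drift at the parameter value $y=0$. For a point $w_0$, put $g_t(w)=\omega(w-\Phi_{r,t}w_0)$.

The frozen drifts at $(w,y)$ and at $(\Phi_{r,t}w_0,0)$ differ by at most $C(|w-\Phi_{r,t}w_0|+\eta)$. Moreover $|\nabla\omega|\le C\omega/\langle w\rangle$ and $|\nabla^2\omega|\le C\omega$, and bounded shifts change $\omega$ by bounded factors. So (6) gives

$$(L^{\circ y*}-\partial_t)g_t\le C\eta g_t,$$

with $C$ independent of $w_0$. Apply (9) to $e^{C\eta(t-r)}g_t$, and integrate $w_0$ against a finite measure $\nu$. The result is

$$\mathscr P^{\circ y}_{r,t}(\omega*\nu)\le e^{C\eta(t-r)}\,\omega*(\Phi_{r,t}\nu),$$

where $\Phi_{r,t}\nu$ is the image measure.

Now $f\le C\omega*f^\#$. Insert these bounds in the frozen form of (5). We get $\mathscr P^y_{r,h}f\le Ce^{Ch\eta}\omega*\nu_{r,h}$. Here $\nu_{r,h}$ is the series (5) applied to $f^\#dw$, with $\mathscr P^\circ$ replaced by $\Phi$ and $\Gamma$ by convolution with the $w$-marginal of $\bar\mu$. It does not depend on $y$.

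Each factor in the series multiplies $\int\langle w\rangle^a\,d\nu$ by at most a constant, and the $j$th simplex has volume at most $1/j!$. Thus $\int\langle w\rangle^a\,d\nu_{r,h}\le C\|f\|_a$. Take $M_{r,h}f=C\omega*\nu_{r,h}$.

(b) By (E2), $\rho_{\setminus2}\ge\exp(-D\langle w\rangle^\beta)$ for some $D\ge1$. For smooth $\psi$, the inequalities $G\ge0$ and $e^{-t}\ge1-t$ in (6) give

$$e^{\psi}L^{\circ y*}e^{-\psi}\ge(F-b_1)\cdot\nabla\psi-\tfrac12G:\nabla^2\psi+b_0-\int J\big[\psi(w+\tilde c)-\psi-\tilde c\cdot\nabla\psi\big]\,m(du),$$

with frozen coefficients and derivatives in $w$.

For $\psi=De^{C't}\langle(w,y)\rangle^\beta$ the right side is at least $-C\psi$. For $\psi=De^{C'\eta t}\langle w\rangle^\beta$ it is at least $-C\eta\psi$. Here $C$ does not depend on $C'$. With $C'=C$, both choices satisfy $(L^{\circ y*}-\partial_t)e^{-\psi}\ge0$.

By (9) and the first term of (5), $\mathscr P^y_{0,h}\rho_{\setminus2}\ge e^{-|\mu|}e^{-\psi(h)}$. Integrate over $|z|\le1$.

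(c) Repeat both arguments with no variable frozen. $\square$

Define

$$Qf(x,y)=\int L_0^{y*}f(x,z)\,dz,\qquad\dot q=Q\rho_{\setminus2},\qquad\dot p=\int L_0^*\rho\,dy\,dz.$$

Since $L1=0$, each of these has integral zero in $x$. By (8) and (E3), $\rho_{2|1}\dot q$ is integrable in $(x,y)$.

**Lemma III.2.** *There are continuous functions $U_h,V_h\ge0$ of $x$, with $\|U_h\|_{\gamma-\theta}+\|V_h\|_\gamma\le C$, such that*

$$|p_h-\rho_1|\le hU_h,\qquad|q_h-\rho_1|\le h(U_h+\eta V_h)\quad\text{if }h\eta\le1.$$

*As $h\downarrow0$, $(p_h-\rho_1)/h\to\dot p$ and $(q_h-\rho_1)/h\to\dot q$ uniformly on compact sets.*

**Proof.** By (9),

$$q_h-\rho_1=\int_0^h\!\!\int\mathscr P^y_{r,h}L_r^{y*}\rho_{\setminus2}\,dz\,dr.$$

The bound follows from (8) and Lemma III.1(a). One takes for $U_h,V_h$ constant multiples of the $x$-marginals of $M_{r,h}f_0$ and $M_{r,h}f_1$, averaged over $r\in[0,h]$.

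Let $y$ stay in a compact set. For $f\in C_c^\infty$, (9) and Lemma III.1(a) give $\|\mathscr P^y_{r,h}f-f\|_0=O(h)$. Such $f$ are dense among the continuous functions of finite $\|\cdot\|_0$, and the operators are uniformly bounded in that norm. Therefore $\mathscr P^y_{r,h}f\to f$ uniformly over compact families of $f$.

The family $L_r^{y*}\rho_{\setminus2}$ is compact. Indeed, it is jointly continuous in $(r,y,w)$ and dominated as in (8), so it depends continuously on $(r,y)$ in $\|\cdot\|_0$. The limit for $q_h$ follows.

The argument for $p_h$ is the same, after enlarging $U_h$. $\square$

Equation (4) involves the target and the source at different times. The next lemma avoids any need for their joint density.

**Lemma III.3.** *Let $g(x,y)\ge0$ be lower semicontinuous, with $g\le N\langle(x,y)\rangle^{\gamma-\theta}$. Put $g^+(x,y)=\sup_{|y'-y|\le1}g(x,y')$. Then*

$$Eg(X_h,Y_0)\le Eg^+(X_0,Y_0)+CNh.$$

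**Proof.** Take a smooth partition of unity $\chi_j(y)\ge0$ made of lattice translates of one function, with supports of diameter at most 1. Choose $y_j$ in the $j$th support, and let $g_j(x)$ be the supremum of $g(x,\cdot)$ over that support. Then $g\le\sum_j\chi_jg_j\le g^+$.

Put $a=\gamma-\theta$, so that $g_j\le CN(\langle x\rangle^a+\langle y_j\rangle^a)$. We have

$$E[\chi_j(Y_0)g_j(X_h)]=\int g_j\,\mathscr P_{0,h}(\chi_j\rho)\,ds.$$

By (9), Lemma III.1(c) and (7), this differs from its value at $h=0$ by at most

$$CNh\sup_r\Big(\|L_r^*(\chi_j\rho)\|_a+\langle y_j\rangle^a\|L_r^*(\chi_j\rho)\|_0\Big)\le CNh\sum_{|i|\le2}\|\partial^i(\chi_j\rho)\|_\gamma.$$

We used that $\langle y_j\rangle\le C\langle s\rangle$ within distance 1 of the support of $\chi_j\rho$. These neighborhoods have bounded overlap, so the sum over $j$ is at most $CNh$. $\square$

**Proposition III.1.** *The entropies in (4) are finite and right differentiable at 0, with*

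$$\frac{dH_1}{dt}=-\int\dot p\log\rho_1\,dx,\qquad\frac{dH_{1\setminus2}}{dt}=-\int\dot p\log\rho_1\,dx-\iint\rho_{2|1}\,\dot q\,dx\,dy.$$

**Proof.** Put $\delta=\gamma-\beta-\kappa>0$ and $\ell_h=\log(q_h/\rho_1)$. We first prove

$$\lim_{h\downarrow0}h^{-1}E\,\ell_h(X_h,Y_0)=\iint\rho_{2|1}\,\dot q\,dx\,dy.\tag{10}$$

Let $\Omega=\{|x|\le R,\ |y|\le R'\}$, with $R'\ge R\ge1$. For small $h$ we have $h\eta\le1$ on $\Omega$. Split the expectation over three regions.

*The region $h\eta>1$.* It is empty unless $\theta=1$, and then $\gamma-\beta>1$. By Lemma III.1, $|\ell_h|\le C(\langle(x,y)\rangle^\beta+h\eta)$. The variable $\zeta=\langle(X_h,Y_0)\rangle$ satisfies $E\zeta^\gamma\le C$, and exceeds $1/h$ on this region. So the contribution to $E|\ell_h|$ is at most

$$C\,E[\zeta^\beta+h\zeta;\ \zeta>1/h]\le C(h^{\gamma-\beta}+h^\gamma)=o(h).$$

*The region $h\eta\le1$, outside $\Omega$.* Here $|\ell_h|\le C\langle x\rangle^\beta$ by Lemma III.1. Also $|\ell_h|\le2|q_h/\rho_1-1|$ whenever $|q_h/\rho_1-1|\le1/2$. By Lemma III.2,

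$$|\ell_h|\le g:=C\langle x\rangle^\beta\min\Big\{1,\frac{h(U_h+\eta V_h)}{\rho_1}\Big\}\mathbf 1_{\Omega^c}.$$

Lemma III.3 applies to $g$ with $N=CR^{-\delta}$. To bound $Eg^+(X_0,Y_0)$, use (E3) where $|x|>R$. Where $|x|\le R$, use that $\rho_1$ is bounded below and $U_h,V_h$ are bounded above. This gives

$$h^{-1}Eg^+(X_0,Y_0)\le C\int_{|x|>R}\langle x\rangle^\beta\big(U_h+\langle x\rangle^\kappa V_h\big)dx+C_R\,E\big[\eta(Y_0);|Y_0|>R'-1\big].$$

The integral is at most $CR^{-\delta}$. So this region contributes to $h^{-1}E|\ell_h|$ at most

$$CR^{-\delta}+C_R\,E\big[\eta(Y_0);|Y_0|>R'-1\big],$$

uniformly in $h$.

*The region $\Omega$.* By Lemma III.2, $\ell_h/h$ converges uniformly to the continuous function $\dot q/\rho_1$. Also $X_h\to X_0$ almost surely, and $(X_0,Y_0)\notin\partial\Omega$ almost surely. The contribution tends to $\iint_\Omega\rho_{2|1}\dot q$.

Let $h\to0$, then $R'\to\infty$, then $R\to\infty$. This proves (10).

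The same argument with $p_h$ in place of $q_h$ gives

$$h^{-1}E\log(p_h/\rho_1)(X_h)\to\int\dot p\,dx=0.$$

Finally, $|\log\rho_1|\le C\langle x\rangle^\beta$ and $\beta<\gamma-\theta$. So Lemma III.2 gives

$$-E\log\rho_1(X_h)=H_1(0)-h\int\dot p\log\rho_1\,dx+o(h).$$

Inserting these three facts in (4) completes the proof. $\square$

Write $\Delta_a\rho_{2|1}=\rho_{2|1}(y|x+a)-\rho_{2|1}(y|x)$.

**Theorem III.1.** *Under (S1)–(S3), for every admissible density the flow exists and equals*

$$T_{2\to1}=\iint\rho_{2|1}\,Q\rho_{\setminus2}\,dx\,dy.\tag{11}$$

*Explicitly,*

$$\begin{aligned}T_{2\to1}={}&-\int\rho_{2|1}\nabla_x\cdot(F_1\rho_{\setminus2})\,ds+\frac12\int\rho_{2|1}\nabla_x\nabla_x:(G_{11}\rho_{\setminus2})\,ds\\&+\int m(du)\int\Big[\rho_{\setminus2}\,\Delta_{c_1}\rho_{2|1}+\rho_{2|1}\nabla_x\cdot(c_1\rho_{\setminus2})\Big]ds\\&+\int\mu(dv)\int k\,\rho_{\setminus2}\,\Delta_{v_1}\rho_{2|1}\,ds.\end{aligned}\tag{12}$$

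**Proof.** Equation (11) follows from Proposition III.1. Each part of $L^{y*}\rho_{\setminus2}$ obeys (8) separately, the small-jump integrand with a factor $|u|^2$. So Fubini's theorem applies. Divergences in $z$ integrate to zero, because $\rho_{2|1}$ does not involve $z$. In the shifted jump terms, change variables from the state after the jump to the state before it. This gives (12). $\square$

Remark 1: Without jumps, (12) is Liang's formula (2), now for vector components and exact dynamics.

Remark 2: In [6, 7] the frozen entropy is formed with $Y_h$ in place of $Y_0$. The result is the same. In the proof, Lemma III.3 is replaced by (9) applied directly to $\rho$.

### B. Properties

In two broad cases the ensemble needs to be checked only at the initial time.

**Theorem III.2.** *Assume (S1)–(S3), and let the initial density satisfy (E1) and (E2). Suppose that either*

*(a) $\theta=0$ and $\beta<\gamma$; or*

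*(b) $\theta=1$, (E1) holds for every $\gamma$, and both $\rho$ and $\mu$ have an exponential moment.*

*Then the density is admissible, and (12) holds, at every time $t\ge0$. In case (b) one takes $\kappa=\max(1,\beta)$ and any $\gamma>\beta+\kappa$.*

**Proof.** Condition (E2) persists by the lower bound of Lemma III.1(c), whose proof does not use (E3).

For (E1), let $f,\varphi\in C_c^\infty$. Use $(\nabla\varphi)\circ\Xi=(\nabla\Xi)^{-T}\nabla(\varphi\circ\Xi)$ and integrate by parts repeatedly:

$$\int\partial^j\varphi\ \mathscr P^\circ f=\sum_{|i|\le|j|}\int\partial^if(s)\,E\big[\varphi(\Xi(s))\,\Pi_{ij}(s)\big]\,ds.$$

Each $\Pi_{ij}$ is a polynomial in $(\nabla\Xi)^{-1}$ and the derivatives of $\Xi$. If $|\varphi|\le\langle\cdot\rangle^\gamma$, the expectation is at most $C\langle s\rangle^\gamma$ in absolute value, by Cauchy–Schwarz. Thus $\mathscr P^\circ$ is bounded on every Sobolev space $W^{l,1}$ with weight $\langle s\rangle^\gamma$. So is $\Gamma$, by (S1) and (S3), and hence so is the series (5). This proves (a).

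In case (b), put $V=\exp(ae^{-Ct}\langle s\rangle)$, with $a$ small and $C$ large. Then $(\partial_t+L)V\le C'V$, so $S_t$ has an exponential moment.

The density of $S_t$ is bounded and Lipschitz by (E1). A value $\epsilon$ at a point therefore forces mass at least $\epsilon^{n+1}/C$ in the unit ball around it. Hence the density is at most $Ce^{-2a'|s|}$ for some $a'>0$. For every $R\ge1$,

$$E[\langle Y_t\rangle\mid X_t=x]\le R+Ce^{-a'R}e^{C\langle x\rangle^\beta}.$$

Taking $R$ to be a large multiple of $\langle x\rangle^\beta$ gives (E3). $\square$

Say that the target is *free of the source* if $L_0\varphi$ is independent of $y$ for every test function $\varphi(x)$. By uniqueness of the Lévy–Khintchine representation, this means that the drift, diffusion matrix and jump measure of the target do not depend on $y$ at the present time. The drift is taken relative to a fixed truncation of the jumps.

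Let $\rho$ be admissible with $\beta\le2$. Choose $\sigma>0$ so small that $\rho_1(x)\ge C^{-1}e^{-|x|^2/(4\sigma^2)}$. Let $\mathcal N_a$ be the Gaussian density with mean $a$ and covariance $\sigma^2I$, in the dimension of $a$. For $a,b\in\mathbb R^n$ and $\epsilon\ge0$, put

$$\rho^\epsilon=\frac{\rho+\epsilon\mathcal N_a+\epsilon\mathcal N_b}{1+2\epsilon}.\tag{13}$$

This density is admissible. In particular, (E3) becomes linear in the density after multiplication by $\rho_1$, and so is preserved by mixing.

**Theorem III.3 (Property of causality and its converse).** *Assume (S1)–(S3).*

*(i) If the target is free of the source, then $T_{2\to1}=0$ for every admissible density.*

*(ii) Otherwise, for every admissible $\rho$ with $\beta\le2$, and Lebesgue almost every $(a,b)$,*

$$\liminf_{\epsilon\downarrow0}\ \epsilon^{-2}\,|T_{2\to1}(\rho^\epsilon)|>0,$$

*and the zeros of $\epsilon\mapsto T_{2\to1}(\rho^\epsilon)$ in $[0,\infty)$ are isolated. The exponent 2 cannot be lowered in general.*

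*In particular, the flow vanishes for all admissible densities if and only if the target is free of the source.*

Remark: Using analyticity to show that cancellations are exceptional is familiar from faithfulness theorems for graphical models [14]. Here the dynamics is fixed and arbitrary within our class, and only the ensemble varies.

**Proof.** For test functions $\varphi(x)$,

$$\int\varphi(x)\,Qf(x,y)\,dx=\int f(w)\,L_0\varphi(w,y)\,dw.\tag{14}$$

In case (i), $Q\rho_{\setminus2}$ is therefore independent of $y$. Integrating (11) first in $y$ leaves $\int Q\rho_{\setminus2}\,dx=0$.

For (ii), write $\mathcal B(f,e)=\iint e(x,y)\,Qf(x,y)\,dx\,dy$ and $a=(a_1,a_2,a_3)$. Define

$$f_a=\mathcal N_{(a_1,a_3)}(w),\qquad e_a=\frac{\mathcal N_{a_1}(x)}{\rho_1(x)}\big[\mathcal N_{a_2}(y)-\rho_{2|1}(y|x)\big],\qquad R=\frac{\mathcal N_{a_1}+\mathcal N_{b_1}}{\rho_1}.$$

The function $R(x)$ is bounded, and $\int e_a\,dy=0$. Inserting (13) in (11) gives

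$$\Theta(\epsilon):=(1+2\epsilon)\,T_{2\to1}(\rho^\epsilon)=\mathcal B\Big(\rho_{\setminus2}+\epsilon(f_a+f_b),\ \rho_{2|1}+\frac{\epsilon(e_a+e_b)}{1+\epsilon R}\Big).$$

By (8), its analogue for $f_a$, and (E3), this is analytic for $\operatorname{Re}\epsilon>-1/(2\sup R)$. Its first and second Taylor coefficients at 0 are

$$\begin{aligned}\Theta_1&=\mathcal B(f_a+f_b,\rho_{2|1})+\mathcal B(\rho_{\setminus2},e_a+e_b),\\ \Theta_2&=\mathcal B(f_a+f_b,e_a+e_b)-\mathcal B\big(\rho_{\setminus2},R(e_a+e_b)\big).\end{aligned}$$

For complex means in a bounded set, $\mathcal N_a$ and its first two derivatives are bounded by $Ce^{-|\cdot|^2/(3\sigma^2)}$. So $\Theta_1$ and $\Theta_2$ are entire in $(a,b)$. Unless both vanish identically, their common real zero set is null, and both assertions about $T_{2\to1}(\rho^\epsilon)$ follow.

Suppose then that $\Theta_1\equiv\Theta_2\equiv0$. We show that the target is free of the source. The following observation applies to $f=\rho_{\setminus2}$ and to $f=f_b$.

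> $(*)$ If $\mathcal B(f,e_a)$ does not depend on $a_2$, then $Qf$ does not depend on $y$.

To see this, replace $a_2$ by $a_2+d$ and subtract:

$$\iint\mathcal N_{a_1}(x)\,\mathcal N_{a_2}(y)\,\frac{Qf(x,y+d)-Qf(x,y)}{\rho_1(x)}\,dx\,dy=0\quad\text{for all }a_1,a_2.$$

Since $|Qf|\le C\eta$, the integrand at $a_1=0$, $a_2=0$ has Gaussian decay. The identity says that its two-sided Laplace transform is zero. So it vanishes, which proves $(*)$.

Set $b=a$ in $\Theta_1=0$. Then $\mathcal B(\rho_{\setminus2},e_a)=-\mathcal B(f_a,\rho_{2|1})$, and the right side does not involve $a_2$. By $(*)$, $Q\rho_{\setminus2}$ is independent of $y$. Since $\int e_a\,dy=0$, the second term of $\Theta_2$ vanishes. Thus

$$\mathcal B(f_a+f_b,\ e_a+e_b)=0\quad\text{for all }a,b.$$

Setting $b=a$ gives $\mathcal B(f_a,e_a)=0$, and therefore

$$\mathcal B(f_b,e_a)=-\mathcal B(f_a,e_b).$$

Again the right side does not involve $a_2$. By $(*)$, $Qf_b$ is independent of $y$ for every $b$.

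By (14), the function $L_0\varphi(\cdot,y)-L_0\varphi(\cdot,y')$ then has zero convolution with a Gaussian. It is continuous and grows at most linearly, so it is zero. The target is thus free of the source.

For the exponent, take $\dot x=\sin y\,\sin z$ and $\dot y=\dot z=0$, with $\rho$ the standard Gaussian. Then $Q\rho_{\setminus2}=0$, because $E\sin Z_0=0$. Also $\mathcal B(f_a,\rho_{2|1})=0$, because $\rho_{2|1}$ does not depend on $x$. Hence $\Theta(\epsilon)=O(\epsilon^2)$ for all $a,b$.

For the last assertion we need one admissible density with $\beta\le2$. A normalized product of the functions $e^{-\langle s_i\rangle^\beta}$, with $\beta$ small, serves. $\square$

**Corollary III.1.**

*(a) Assume (S1)–(S3). Let $\rho$ be admissible with $\beta\le2$ for every ordered pair of components, and choose $\sigma$ small enough for all pairs. For almost every $(a,b)$ and all sufficiently small $\epsilon>0$, the pairs with $T_{j\to i}(\rho^\epsilon)\ne0$ are exactly those for which component $i$ is not free of component $j$.*

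*(b) Let $L$ and $L'$ satisfy (S1)–(S3), and let $\rho$ be admissible for both with $\beta\le2$. Suppose their flows at $\rho^\epsilon$ agree on a set of $(a,b,\epsilon)$ of positive measure. Then $(L_0-L_0')\varphi$ is independent of $y$ for every test function $\varphi(x)$.*

**Proof.** Part (a) follows because there are finitely many pairs. For (b), note that $Q$ is linear in the generator. The proof of Theorem III.3(ii) uses only (11), (14) and bounds on absolute values, so it applies to $L-L'$. Fubini's theorem finishes the argument. $\square$

Thus the flows determine how the source enters the law of the target, as well as whether it does.

### C. Application: a coupling that the diffusion approximation misses

Let $x$ and $y$ be scalars, with a centered nondegenerate Gaussian ensemble. Put $\lambda=\sigma_{12}/\sigma_{11}$. Suppose the source acts on the target only through the rates $k(y,v)\mu(dv)$ of finitely many jump sizes $v$. Since $\rho_{2|1}(y|x+v)=\rho_{2|1}(y-\lambda v|x)$, formula (12) reduces to

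$$T_{2\to1}=\int E\big[k(Y+\lambda v,v)-k(Y,v)\big]\,\mu(dv).$$

Let the jumps $\pm1$ each have rate $2(1+\cos y)$, and the jumps $\pm2$ each have rate $(1-\cos y)/2$. The mean displacement per unit time is 0 and the mean square displacement is 8, whatever $y$ is. So (2), applied to the matching diffusion, gives zero. The actual flow is

$$T_{2\to1}=\big[4(\cos\lambda-1)-(\cos2\lambda-1)\big]\,E\cos Y=-2(1-\cos\lambda)^2e^{-\sigma_{22}/2}.$$

## IV. LINEAR SYSTEMS WITH LÉVY NOISE

Consider

$$dS=AS\,dt+d\Lambda,\tag{15}$$

where $A=(a_{ij})$ is constant and $\Lambda$ is a Lévy process independent of the initial state. In this section $S_1,\dots,S_n$ denote the scalar components of the present state $S$.

Suppose (S3) holds and the density is admissible with $\theta=1$. The only term in the law of component $i$ that involves component $j$ is $a_{ij}s_j\partial_i$. The other terms drop out of (11), as in Theorem III.3(i). Hence

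$$T_{j\to i}=-a_{ij}\,E\big[S_j\,(\log\rho_i)'(S_i)\big].\tag{16}$$

For Wiener noise, (16) is a form of the conditional-expectation formula of [5]. For Gaussian densities it is $a_{ij}\sigma_{ij}/\sigma_{ii}$.

Non-Gaussian stable ensembles have no covariance, but they admit an equally short formula. A symmetric $\alpha$-stable vector satisfies $Ee^{i\xi\cdot S}=e^{-N(\xi)}$. Here $N(\xi)$ is the integral of $|\xi\cdot u|^\alpha$ against a finite measure on the unit sphere. For $\alpha>1$, $N$ is $C^1$, and the *covariation* [15] is

$$[S_j,S_i]_\alpha=\alpha^{-1}\partial_jN(\mathbf e_i),\qquad[S_i,S_i]_\alpha=N(\mathbf e_i).$$

**Theorem IV.1.** *Let $S$ and $\Lambda$ be symmetric $\alpha$-stable with $1<\alpha\le2$, and let $S_i$ be nondegenerate. Then for $j\ne i$,*

$$T_{j\to i}=a_{ij}\,\frac{[S_j,S_i]_\alpha}{[S_i,S_i]_\alpha}.$$

Remark: System (15) preserves this class of laws. The ratio is the classical regression slope of $S_j$ on $S_i$ [15]. At $\alpha=2$ it equals $\sigma_{ij}/\sigma_{ii}$.

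**Proof.** Take $(i,j)=(1,2)$. We work directly from (4), so admissibility is not needed. The true and frozen targets are

$$X_h=\xi_h\cdot S+\int_0^h\xi_{h-r}\cdot d\Lambda_r,\qquad\tilde X_h=\tilde\xi_h\cdot S+d_hy+\int_0^h\tilde\xi_{h-r}\cdot d\Lambda_r.$$

Here $\xi_h=e^{hA^T}\mathbf e_1$ and $d_h=ha_{12}+O(h^2)$. The vector $\tilde\xi_h=\xi_h-ha_{12}\mathbf e_2+O(h^2)$ has second entry zero.

Let $N_\Lambda$ be the exponent of $\Lambda$ at time 1. The variables $X_h$, $\tilde X_h-d_hy$ and $X_h-d_hS_2$ are symmetric stable. Their scales $r_h,\tilde r_h,\hat r_h$ satisfy

$$\begin{aligned}r_h^\alpha&=N(\xi_h)+hN_\Lambda(\mathbf e_1)+o(h),\\ \tilde r_h^\alpha&=N(\tilde\xi_h)+hN_\Lambda(\mathbf e_1)+o(h),\\ \hat r_h^\alpha&=\tilde r_h^\alpha+o(h).\end{aligned}$$

Let $\zeta$ be a standard symmetric stable variable with density $f$, and put $\ell(\lambda)=-E\log f(\lambda\zeta)$. Then

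$$H_1(h)=\log r_h+\ell(1),\qquad H_{1\setminus2}(h)=\log\tilde r_h+\ell(\hat r_h/\tilde r_h).$$

The function $\ell$ is Lipschitz near 1. For $\alpha=2$ it is quadratic. For $\alpha<2$, $f$ is smooth and positive, with $f(x)\sim C|x|^{-1-\alpha}$ and $f'(x)=O(|x|^{-2-\alpha})$ [16], so $xf'(x)/f(x)$ is bounded. Therefore

$$T_{2\to1}=\lim_{h\downarrow0}\frac1h\log\frac{r_h}{\tilde r_h}=\frac{a_{12}\,\partial_2N(\mathbf e_1)}{\alpha N(\mathbf e_1)}.\qquad\square$$

When covariances exist, the error made by using the Gaussian formula in a steady state can be found exactly.

**Theorem IV.2.** *Let all eigenvalues of $A$ have negative real part. Let $\Lambda$ be a Brownian motion with positive definite covariance $G$, plus an independent centered pure-jump Lévy process with bounded jumps and zero first component. In the steady state,*

$$\sum_{j\ne1}T_{j\to1}=\sum_{j\ne1}a_{1j}\frac{\sigma_{1j}}{\sigma_{11}}-\frac{G_{11}}2\Big(I_1-\frac1{\sigma_{11}}\Big),\qquad I_1=\int\frac{(\rho_1')^2}{\rho_1}\,dx.$$

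*The Gaussian formula therefore strictly overestimates the total inflow unless $S_1$ is Gaussian.*

**Proof.** The steady state has the law of $\int_0^\infty e^{tA}d\Lambda_t$. This is a nondegenerate Gaussian vector plus an independent vector with exponential moments. Its density satisfies (E1) for every $\gamma$, and (E2) with $\beta=2$. By Theorem III.2(b) it is admissible, so (16) applies.

Integrate the stationary forward equation over the other components, and then once in $x$. The constant of integration is zero by integrability, and we get

$$\rho_1(x)\sum_ja_{1j}\,E[S_j\mid S_1=x]=\tfrac12G_{11}\,\rho_1'(x).$$

Multiplying by $\rho_1'/\rho_1$ and integrating gives

$$\sum_{j\ne1}T_{j\to1}=-a_{11}-\tfrac12G_{11}I_1.$$

Multiplying by $x$ and integrating gives $\sum_ja_{1j}\sigma_{1j}=-\frac12G_{11}$. Eliminating $a_{11}$ proves the identity. The last claim is the Cramér–Rao inequality $I_1\sigma_{11}\ge1$, in which equality holds only for Gaussians. $\square$

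As an example, take

$$dx=(-x+y)\,dt+\sqrt2\,dW_1,\qquad dy=(-x-y)\,dt+dW_2+dP,$$

where $P$ jumps by $+1$ and by $-1$, each at rate $1/2$. The noise has covariance $2I$ per unit time, and $A+A^T=-2I$. So the stationary covariance is $I$, and $\sigma_{12}=0$.

The fourth cumulant of $x$ is $\int_0^\infty e^{-4t}\sin^4t\,dt>0$, so $x$ is not Gaussian. Hence

$$T_{2\to1}=1-I_1<0.$$

The conclusion of [3] that a nonzero flow requires correlation thus does not extend from Gaussian to general linear systems, even in a steady state.

## V. SUMMARY

For systems satisfying (S1)–(S3) and densities satisfying (E1)–(E3), both entropy rates in the definition of information flow exist. Their difference is (12), which adds two nonlocal terms to Liang's formula. For bounded drifts, or under exponential moments, conditions on the initial density suffice for all later times.

In this class, the flow vanishes for all admissible densities exactly when the target is free of the source. A particular density can hide a link. If its tails are no lighter than Gaussian, almost every perturbation of the form (13) exposes the link by second order.

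In linear systems, symmetric stable laws of index above one give the flow through covariation. With non-Gaussian noise, a steady flow can exist between uncorrelated components.

Superlinear drifts, unbounded noise amplitudes and densities with zeros are not covered by Theorem III.1. The converse varies the ensemble, and makes no claim that every link carries a nonzero flow in a given steady state.
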